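\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\title{Random cones of low neighborliness\\ and the Tracy--Widom law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{{\mathbb R}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}\,}
\newcommand{\sH}{{\sf H}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\maketitle

\begin{abstract}
The cone spanned by $N$ independent random vectors in $\R^d$ has the same expected face numbers for all even distributions that vanish on linear hyperplanes. We study its neighborliness as $d\to\infty$. For a distribution on a moment curve with random signs in the coordinates, for fixed $k$ and for $(2d-N)/\sqrt N\to x$, the probability of $k$-neighborliness tends to the probability that all eigenvalues of a GUE matrix of order $k+1$ are at most $x$. For $\sqrt d\ll 2d-N\ll d$, the neighborliness of this cone is asymptotic to $(2d-N)^2/(4N)$, with Tracy--Widom fluctuations if also $2d-N\le d^\alpha$, $\alpha<5/7$. In the range $\sqrt d\ll 2d-N\ll d$, no distribution of the class gives less, apart from a logarithmic factor and rounding. The strong threshold of Donoho and Tanner is never sharp for $d/N\to\delta\in(1/2,1)$, but it has the correct worst-case exponent as $\delta\downarrow1/2$. Analogous results hold for convex hulls. For $\sqrt d\ll k\ll d$, we also determine the second-order term in McMullen's problem for $k$-neighborly polytopes, up to a factor of order $\sqrt{\log(d/k)}$.
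\end{abstract}

\section{Introduction}\label{sec1}

Most known threshold phenomena for random convex cones in high dimensions concern expected face numbers. Here we ask up to which dimension all possible faces are actually present, and how small this dimension can be.

We call a probability measure on $\R^d$ {\em admissible} if it is even and vanishes on linear hyperplanes. If $X_1,\dots,X_N$, $N>d$, are independent with a common admissible distribution, their positive hull $D_N$ is the Donoho--Tanner cone. Conditioning on $D_N\ne\R^d$ gives the Cover--Efron cone $C_N$ \cite{CE67}. The cone is $k$-neighborly if the number $f_k$ of its $k$-faces equals $\binom Nk$. The largest such $k\le d-1$ is its {\em neighborliness} $\kappa$, and we put $\kappa=-1$ if the cone is $\R^d$. The numbers $N,k$ and the distribution may depend on $d$. Limits refer to $d\to\infty$ unless something else is said.

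Suppose that $d/N\to\delta\in(1/2,1)$ and $k/d\to\rho\in(0,1)$. Donoho and Tanner \cite{DT10} found that the limit of $\bE f_k(D_N)/\binom Nk$ drops from $1$ to $0$ at $\rho_W(\delta)=2-1/\delta$. They also showed that $\bP(\kappa(D_N)\ge k)\to1$ if $\rho<\rho_S(\delta)$, where the strong threshold $\rho_S(\delta)$ is the zero of
$$ G(\delta,\rho)=\sH(\delta)+\delta\sH(\rho)-(1-\delta\rho)\log2,\qquad \sH(x)=-x\log x-(1-x)\log(1-x).$$
The corresponding results for $C_N$ are in \cite{HS20}, and critical cases were treated in \cite{GKT20,HS21}. Hug and Schneider \cite{HS21} proved that $\rho_S$ is a true threshold for the expected number of missing faces:
\begin{equation}\label{1.1}
\binom Nk-\bE f_k(D_N)\to\left\{\begin{array}{ll}0&\mbox{if }\rho<\rho_S(\delta),\\ \infty&\mbox{if }\rho_S(\delta)<\rho<\rho_W(\delta).\end{array}\right.
\end{equation}
This leaves open whether a face is really missing between the two thresholds. The gap is wide near $\delta=1/2$. With $\theta=2\delta-1\downarrow0$ we have $\rho_W\sim2\theta$, but $\rho_S\sim\theta^2/(2\log(1/\theta))$.

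We answer the question near $\delta=1/2$ for one explicit distribution, which turns out to be almost extremal. Let $\phi_d$ be the distribution of
\begin{equation}\label{1.2}
(a_1t,a_2t^2,\dots,a_dt^d),\qquad t=e^{d^4U},
\end{equation}
where $U$ is uniform on $[0,1]$, each $a_i$ is uniform on $\{-1,1\}$, and all of them are independent. We call it the {\em signed moment curve}. Let $F_h$ be the distribution function of the largest eigenvalue in the Gaussian unitary ensemble (GUE) of order $h$. Our main result, Theorem \ref{T2}, says that for $\phi_d$ and fixed $k$,
\begin{equation}\label{1.3}
\bP(D_N\mbox{ is $k$-neighborly})\to F_{k+1}(x)\qquad\mbox{if }\frac{2d-N}{\sqrt N}\to x\in\R.
\end{equation}
The normal limit of the Wendel probabilities \cite[Prop.~2]{HS21} is the case $k=0$. Further, if $(2d-N)/\sqrt N\to\infty$ and $d/N\to1/2$, then $\kappa(D_N)$ is asymptotic in probability to
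$$ k_0:=\frac{(2d-N)^2}{4N}.$$
If also $2d-N\le d^\alpha$ with $\alpha<5/7$, then $(k_0-\kappa(D_N))/k_0^{1/3}$ has the Tracy--Widom law as its limit.

To compare $\phi_d$ with other distributions, let $\rho_*(\delta)$ be the supremum of all $\rho\ge0$ such that $\bP(\kappa(D_N)\ge\rho d)\to1$ whenever $d/N\to\delta$, for every sequence of admissible distributions. We show in Theorem \ref{T4} that
\begin{equation}\label{1.4}
\rho_S(\delta)<\rho_-(\delta)\le\rho_*(\delta)\le\rho_+(\delta)<\rho_W(\delta)\qquad\mbox{for }1/2<\delta<1,
\end{equation}
where $\rho_-(\delta)\in(0,1/(2\delta))$ and $\rho_+(\delta)$ are defined by
$$ \sH(\delta)+\sH(\delta\rho_-(\delta))=\log2,\qquad \rho_+(\delta)=\frac{(\sqrt\delta-\sqrt{1-\delta})^2}{2\delta}.$$
As $\theta=2\delta-1\downarrow0$, we obtain
\begin{equation}\label{1.5}
(1-o(1))\frac{\theta^2}{\log(1/\theta)}\le\rho_*(\delta)\le(1+o(1))\frac{\theta^2}{2}.
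\end{equation}
So no admissible distribution loses neighborliness at $\rho_S$, in spite of (\ref{1.1}). Nevertheless, the exponent $2$ of $\rho_S$ is the correct one. We have not been able to remove the logarithm in (\ref{1.5}), and the exact value of $\rho_*$ remains open. Sections \ref{sec7} and \ref{sec8} contain applications to McMullen's problem on projective transformations and to convex hulls of random points.

The cones from $\phi_d$ realize, with high probability, random Lawrence oriented matroids \cite{LW81}. Deterministic matroids of this kind were applied to McMullen's problem by Ram\'irez Alfons\'in \cite{RA01} and by Garc\'ia-Col\'in and Larman \cite{GL15}. The central step of this paper is Proposition \ref{P1}, which bounds their neighborliness from both sides by the percolation model of Sepp\"al\"ainen \cite{Sep98} and Johansson \cite{Joh01}. The idea of relating jumps between coalescing random walks to solvable percolation models, which lies behind it, is due to Vet\H{o} and Vir\'ag \cite{VV23}. The distribution $\phi_d$ is far from rotation invariant, and we claim no limit law for Gaussian vectors. For these, Gale duality leads to a covering problem on the sphere \cite[Prop.~5.6]{Kab26} and to the perceptron with errors \cite{Sto13}.

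\section{Preliminaries}\label{sec2}

Let $x_1,\dots,x_N\in\R^d$, $N>d$, be in general position, which means that any $d$ of them are linearly independent. A {\em dependence} is a nonzero vector $(\lambda_1,\dots,\lambda_N)$ with $\sum\lambda_jx_j=o$. A set $K$ of at most $d-1$ indices is called {\em missing} if some dependence has $\lambda_j\ge0$ for all $j\notin K$. By Gordan's theorem, $K$ is not missing if and only if the images of the other vectors in $\R^d/{\rm lin}\{x_j:j\in K\}$ lie in an open halfspace. This holds if and only if $\{x_j:j\in K\}$ spans a face of the cone. Hence,
\begin{equation}\label{2.1}
\kappa+1=\mbox{the least number of negative coefficients in a dependence.}
\end{equation}
The minimum is attained by a dependence with exactly $d+1$ nonzero coefficients. Indeed, a larger support can be reduced, without reversing a sign, by adding a multiple of a dependence with smaller support.

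We call random vectors $X_1,\dots,X_N$ {\em sign invariant} if they are almost surely in general position and their joint distribution is unchanged when any of them is multiplied by $-1$. Admissible samples are examples, and so are fixed vectors in general position with independent uniform signs. Let $\xi_n$ be binomial with parameters $n$ and $1/2$. Wendel's theorem \cite{Wen62}, applied in the quotient space, gives for sign invariant vectors
\begin{equation}\label{2.2}
\bP(K\mbox{ is missing})=\bP(\xi_{N-s-1}\ge d-s)=2^{s+1-N}\sum_{i=0}^{N-d-1}\binom{N-s-1}{i},\qquad s=|K|.
\end{equation}

Next, let $\omega_{l,j}$, for rows $l\ge0$ and columns $j\ge1$, be independent and uniform on $\{0,1\}$. The {\em passage time}
$$ T(n,k):=\min_{0\le l_1\le\dots\le l_n\le k}\ \sum_{j=1}^n\omega_{l_j,j}$$
satisfies, with $T(0,k)=0$ and $T(n,-1)=\infty$,
\begin{equation}\label{2.3}
T(n,k)=\min\{T(n-1,k)+\omega_{k,n},\ T(n,k-1)\}.
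\end{equation}
Sepp\"al\"ainen \cite{Sep98} proved for $x\ge y>0$ that, as $r\to\infty$,
\begin{equation}\label{2.4}
r^{-1}T(\lfloor rx\rfloor,\lfloor ry\rfloor)\to\mu(x,y):=\tfrac12(\sqrt x-\sqrt y)^2
\end{equation}
almost surely, and hence in mean.

Finally, the largest GUE eigenvalue $\Lambda_h$ is the largest coordinate of a random vector in $\R^h$ with density proportional to $\prod_{i<j}(y_i-y_j)^2\prod_ie^{-y_i^2/2}$. Its distribution function is $F_h$, and $F_1=\Phi$ is the standard normal one. It is well known that $\bE\Lambda_h\sim2\sqrt h$. By \cite{TW94}, $h^{1/6}(\Lambda_h-2\sqrt h)$ converges in distribution as $h\to\infty$, and the limit has a continuous distribution function $F_{\rm TW}$. Baryshnikov \cite{Bar01} and Gravner, Tracy and Widom \cite{GTW01} showed that, for independent standard Brownian motions $B_l$,
\begin{equation}\label{2.5}
\max_{0=u_0\le\dots\le u_{k+1}=n}\ \sum_{l=0}^k\bigl(B_l(u_{l+1})-B_l(u_l)\bigr)
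\end{equation}
is distributed as $\sqrt n\,\Lambda_{k+1}$. If $B_l(u)$ is replaced by $W_l(u)=\sum_{j\le u}(1-2\omega_{l,j})$, then (\ref{2.5}) becomes $n-2T(n,k)$. By the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT76}, the two processes can be coupled, independently for each $l$, so that $\bE\sup_{u\le n}|W_l(u)-B_l(u)|=O(\log n)$. Thus, for $n\ge2$ and $k\ge0$ there is a coupling with
\begin{equation}\label{2.6}
\bE\bigl|n-2T(n,k)-\sqrt n\,\Lambda_{k+1}\bigr|\le C(k+1)\log n,
\end{equation}
where $C$ is an absolute constant. This use of strong approximation follows Bodineau and Martin \cite{BM05}; see also \cite{BS05}.

\section{A lower bound for all distributions}\label{sec3}

Boole's inequality is wasteful here, since missing faces occur in clusters. We therefore count missing faces of a higher dimension, in the manner of Clarkson and Shor \cite{CS89}.

\begin{theorem}\label{T1}
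Let $\kappa$ be the neighborliness of the cone spanned by sign invariant vectors $X_1,\dots,X_N$ in $\R^d$.

\noindent{\rm (a)} If $d/N\to\delta\in(1/2,1)$ and $0<\rho<\rho_-(\delta)$, then $\bP(\kappa\ge\rho d)\to1$.

\noindent{\rm (b)} For each $\varepsilon\in(0,1)$ there is $\theta_0>0$ with the following property. If $\theta:=(2d-N)/N$ satisfies $\theta\le\theta_0$ and $\theta\sqrt N\to\infty$, and if the integer $k$ satisfies
$$ 0\le k\le(1-\varepsilon)\frac{(2d-N)^2}{2N\log(1/\theta)},$$
then $\bP(\kappa\ge k)\to1$.
\end{theorem}

\begin{proof}
Let $k\le s\le d-1$. If $\kappa<k$, then some $k$-set is missing, and so are the $\binom{N-k}{s-k}$ sets of size $s$ containing it. Markov's inequality and (\ref{2.2}) yield
\begin{equation}\label{3.1}
\bP(\kappa<k)\le\frac{\binom Nk}{\binom sk}\,\bP(\xi_{N-s-1}\ge d-s).
\end{equation}

(a) The concave function $\sH(\delta)+\sH(\delta/2)$ exceeds $\log2$ at $\delta=1/2$ and equals $\log 2$ at $\delta=1$. Hence $\rho_-(\delta)<1/2$, and for large $d$ we may take $k=\lceil\rho d\rceil$ and $s=2k$. We use $\binom{2k}{k}\ge4^k/(2k+1)$, and $\sum_{i\le m}\binom Ni\le e^{N\sH(m/N)}$ for $m\le N/2$. Then (\ref{2.2}) and (\ref{3.1}) give
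$$ \bP(\kappa<k)\le(4k+2)\,e^{N[\sH(k/N)+\sH(d/N)-\log2]}\to0.$$

(b) Put $\eta=\varepsilon/8$ and $s=\lceil\eta\theta N\rceil$. If $\theta_0$ is small and $d$ is large, then $k\le s\le2\eta\theta N$ and
$$ \log\frac{e}{\eta\theta}\le\Bigl(1+\frac\varepsilon4\Bigr)\log\frac1\theta.$$
The quotient in (\ref{3.1}) is at most $(eN/s)^k$. By Hoeffding's inequality, the probability there is at most $e^{-(\theta N-s)^2/(2N)}$. Consequently,
$$ \log\bP(\kappa<k)\le\Bigl[(1-\varepsilon)\Bigl(1+\frac\varepsilon4\Bigr)-(1-2\eta)^2\Bigr]\frac{\theta^2N}{2}\le-\frac{\varepsilon\theta^2N}{8}\to-\infty.$$
This proves (b).
\end{proof}

\section{The signed moment curve}\label{sec4}

The distribution $\phi_d$ is even. It vanishes on every affine hyperplane, since a nonzero polynomial has finitely many zeros. Let $X_1,\dots,X_N$ be a sample from $\phi_d$, numbered so that the parameters satisfy $t_1<\dots<t_N$. Then $X_j=(a_{i,j}t_j^i)_{i=1}^d$ with independent uniform signs $a_{i,j}$. We extend these to an independent array indexed by all $i,j\ge1$.

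Let $\Omega_d$ be the event that $t_{j+1}\ge(d+1)!\,t_j$ for all $j<N$. A union bound over pairs gives
\begin{equation}\label{4.1}
1-\bP(\Omega_d)\le N^2d^{-4}\log((d+1)!)\to0\qquad\mbox{if }N=O(d).
\end{equation}
On $\Omega_d$, expand $\det(X_{j_1},\dots,X_{j_d})$, $j_1<\dots<j_d$, as a sum over permutations. Removing an adjacent inversion multiplies the absolute value of a term by at least $(d+1)!$. So the diagonal term outweighs all others together, and the determinant has the sign $\prod_ia_{i,j_i}$. By Cramer's rule, the signs $c_1,\dots,c_{d+1}$ of a dependence with support $j_1<\dots<j_{d+1}$ are therefore determined, up to a common factor, by
\begin{equation}\label{4.2}
c_lc_{l+1}=-a_{l,j_l}a_{l,j_{l+1}}.
\end{equation}

A {\em chain} of length $i\ge1$ consists of indices $j_1<\dots<j_i$ and signs $c_1,\dots,c_i$ satisfying (\ref{4.2}) for $l<i$. Its {\em cost} is the number of negative signs. Let $L_k(n)$ be the greatest length of a chain of cost at most $k$ with indices in $[n]=\{1,\dots,n\}$. Initial parts of chains are chains, so (\ref{2.1}) shows that
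\begin{equation}\label{4.3}
\kappa(D_N)\ge k\quad\Longleftrightarrow\quad L_k(N)\le d\qquad\mbox{on }\Omega_d.
\end{equation}

\begin{proposition}\label{P1}
If $0\le k<d<N$ and $T=T(N-k-1,k)$, then
$$ \bP(T\ge N-d+k)\le\bP(L_k(N)\le d)\le\bP(T\ge N-d).$$
\end{proposition}

\begin{proof}
The {\em end sign} of a chain of length $i$ is $\sigma=c_ia_{i,j_i}$. Any index $j>j_i$ can be appended, and it receives the sign $-\sigma a_{i,j}$. Appending $j$ is therefore free of cost if $a_{i,j}=-\sigma$, and it costs $1$ otherwise.

Put $L_{-1}(n)=-\infty$. For $k\ge0$ and $n\ge1$, choose a chain attaining $L_k(n)$, by a rule that depends only on the first $n$ columns of $(a_{i,j})$. Let $\sigma_k(n)$ be its end sign. If $L_k(n)>L_{k-1}(n)$, define
$$ w_k(n):=\left\{\begin{array}{ll}0&\mbox{if }a_{L_k(n),n+1}=-\sigma_k(n),\\ 1&\mbox{otherwise.}\end{array}\right.$$
If $L_k(n)=L_{k-1}(n)$, let $w_k(n)$ be a new independent uniform element of $\{0,1\}$. Since $L_k(n)$ is nondecreasing in $k$, different values of $k$ never use the same entry of column $n+1$. Given the first $n$ columns and all $w_l(m)$ with $m<n$, the variables $w_k(n)$, $k\ge0$, are thus independent and uniform. It follows that the whole array $(w_k(n))$ is independent and uniform.

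We claim that, with $w=w_k(n)$,
\begin{equation}\label{4.4}
\begin{split}
L_k(n+1)&\ge\max\{L_k(n)+1-w,\ L_{k-1}(n)+1\},\\
L_k(n+1)&\le\max\{L_k(n)+1-w,\ L_{k-1}(n)+2\}.
\end{split}
\end{equation}
Appending $n+1$ to a chain of cost at most $k-1$ shows that $L_k(n+1)\ge L_{k-1}(n)+1$. This gives the lower bound if $L_k(n)=L_{k-1}(n)$. Otherwise we also use the chain chosen for $L_k(n)$, which can be extended free of cost when $w=0$.

For the upper bound, note that always $L_k(n+1)\le L_k(n)+1$. We may therefore assume that $w=1$ and
$$ i:=L_k(n)\ge L_{k-1}(n)+2.$$
Consider any chain in $[n]$ of length $i$ and cost at most $k$. Its cost is exactly $k$, and we show that its end sign is $a_{i,n}$. If $j_i<n$, this holds because $n$ cannot be appended free of cost, by the maximality of $i$. If $j_i=n$, we need $c_i=1$. This is clear for $k=0$. For $k\ge1$ and $c_i=-1$, deleting $j_i$ would leave a chain of cost $k-1$ and length $i-1>L_{k-1}(n)$, which is impossible. So all these chains have the same end sign as the chosen one. Since $w=1$, none of them can be extended by $n+1$ free of cost. Hence $L_k(n+1)=i$, and (\ref{4.4}) is proved.

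Now we set
$$ \omega_{k,j}:=w_k(j+k),\qquad Z(j,k):=j+k+1-L_k(j+k+1).$$
The chain on $[k+1]$ with $c_1=1$ has cost at most $k$, so $Z(0,k)=0$. For $j\ge1$, (\ref{4.4}) with $n=j+k$ becomes
\begin{align*}
Z(j,k)&\le\min\{Z(j-1,k)+\omega_{k,j},\ Z(j,k-1)\},\\
Z(j,k)&\ge\min\{Z(j-1,k)+\omega_{k,j},\ Z(j,k-1)-1\}.
\end{align*}
Comparing with (\ref{2.3}), we obtain by induction on $j+k$ that
$$ T(j,k)-k\le Z(j,k)\le T(j,k).$$
Since $L_k(N)\le d$ is equivalent to $Z(N-k-1,k)\ge N-d$, the assertion follows.
\end{proof}

\section{Deviations of the passage time}\label{sec5}

The error in (\ref{2.6}) is too large when $k$ is nearly proportional to $n$. The following estimates cover this range as well. The exponent $k^2$ will be essential in Section \ref{sec7}. It comes from using many disjoint channels, a device familiar from first passage percolation \cite{Kes86}.

\begin{proposition}\label{P2}
Let $n\ge k\to\infty$ with $k/n\to\tau\in[0,1]$, and let $0<\varepsilon\le1$. There is $c>0$ such that, for large $k$,
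\begin{align}
\bP\bigl(T(n,k)\le\mu(n,k)-\varepsilon\sqrt{nk}\bigr)&\le e^{-2\varepsilon^2k},\label{5.1}\\
\bP\bigl(T(n,k)\ge\mu(n,k)+\varepsilon\sqrt{nk}\bigr)&\le e^{-ck^2}.\label{5.2}
\end{align}
\end{proposition}

\begin{proof}
Concatenating paths shows that $\bE T(rn,rk)\le r\,\bE T(n,k)$ for positive integers $r$. Hence $\bE T(n,k)\ge\mu(n,k)$, by (\ref{2.4}). Changing one column of $(\omega_{l,j})$ changes $T(n,k)$ by at most $1$. The bounded differences inequality \cite{McD89} now gives (\ref{5.1}).

For (\ref{5.2}), put $\eta=\varepsilon/8$. For an integer $h\ge1/\eta$, to be fixed presently, define
$$ b=\Bigl\lfloor\frac{(1-\eta)k}{h}\Bigr\rfloor,\qquad r=\Bigl\lfloor\frac{\eta k}{h}\Bigr\rfloor,\qquad m=\Bigl\lceil\frac nb\Bigr\rceil,\qquad \gamma(j)=\frac j2-\bE T(j,h-1).$$
The function $\gamma$ is nondecreasing, by (\ref{2.3}). We claim that $h$ can be chosen so that
\begin{equation}\label{5.3}
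b\gamma(m)\ge(1-3\eta)\bigl(\sqrt{nk}-k/2\bigr)\qquad\mbox{for large }k.
\end{equation}
If $\tau=0$, choose $h$ with $\bE\Lambda_h\ge2(1-\eta)\sqrt h$. Then $m\to\infty$, and (\ref{2.6}) gives $\gamma(m)\ge(1-\eta-o(1))\sqrt{mh}$. Since $b\sqrt{mh}\ge\sqrt{nbh}\sim\sqrt{(1-\eta)nk}$, we obtain (\ref{5.3}). If $\tau>0$, we use (\ref{2.4}) to choose $h$ with
$$ \gamma(\lfloor(h-1)/\tau\rfloor)\ge(1-\eta)h\bigl(\tau^{-1/2}-1/2\bigr).$$
For large $k$ we have $m\ge h/\tau$, so the same bound holds for $\gamma(m)$. Again (\ref{5.3}) follows.

Let $T_{p,q}$ be the passage time of the block with columns $pm+1,\dots,(p+1)m$ and rows $qh,\dots,(q+1)h-1$. It is distributed as $T(m,h-1)$. The sums
$$ S_q:=\sum_{p=0}^{b-1}T_{p,p+q},\qquad q=0,\dots,r-1,$$
involve disjoint blocks and hence are independent. They use only rows below $k$, so
$$ T(n,k)\le T(bm,k)\le\min_qS_q.$$
From $bm\le n+b$, $b\le\eta\sqrt{nk}$ and (\ref{5.3}) we get
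$$ \bE S_q=\frac{bm}{2}-b\gamma(m)\le\mu(n,k)+\frac\varepsilon2\sqrt{nk}.$$
Each $S_q$ depends on at most $2n$ columns. By the bounded differences inequality, it reaches $\mu(n,k)+\varepsilon\sqrt{nk}$ with probability at most $e^{-\varepsilon^2k/4}$. So the probability in (\ref{5.2}) is at most $e^{-\varepsilon^2kr/4}$, and $r\sim\eta k/h$.
\end{proof}

\section{The critical case $\delta=1/2$}\label{sec6}

We can now describe the neighborliness of the signed moment curve when $N$ is close to $2d$. We write
$$ x_d:=\frac{2d-N}{\sqrt N},\qquad\mbox{so that }k_0=\frac{x_d^2}{4}.$$

\begin{theorem}\label{T2}
Let the generating vectors have the distribution $\phi_d$, and let $d/N\to1/2$.

\noindent{\rm (a)} If $x_d\to x\in\R$ and $k\ge0$ is fixed, then
$$ \bP(\kappa(D_N)\ge k)\to F_{k+1}(x),\qquad \bP(\kappa(C_N)\ge k)\to\frac{F_{k+1}(x)}{\Phi(x)}.$$
{\rm (b)} If $x_d\to\infty$, then $\kappa(D_N)/k_0\to1$ in probability.

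\noindent{\rm (c)} If $x_d\to\infty$ and $2d-N\le d^\alpha$ with a fixed $\alpha<5/7$, then
$$ \bP\left(\frac{k_0-\kappa(D_N)}{k_0^{1/3}}\le y\right)\to F_{\rm TW}(y)\qquad\mbox{for all }y\in\R.$$
Assertions {\rm (b)} and {\rm (c)} hold also for $C_N$.
\end{theorem}

\begin{proof}
By (\ref{2.2}) with $s=0$, we have $\bP(D_N\ne\R^d)=\Phi(x_d)+o(1)$. It is therefore enough to consider $D_N$. Let $k=o(N)$, $n=N-k-1$ and $T=T(n,k)$. By (\ref{4.1}), (\ref{4.3}) and Proposition \ref{P1},
\begin{equation}\label{6.1}
\bP(T\ge N-d+k)-o(1)\le\bP(\kappa(D_N)\ge k)\le\bP(T\ge N-d)+o(1).
\end{equation}
Both events involving $T$ have the form
$$ \frac{n-2T}{\sqrt n}\le x_d+O\Bigl(\frac{k+1}{\sqrt N}\Bigr).$$
Hence (\ref{2.6}) and Markov's inequality give, for any $\beta=\beta(d)>0$,
\begin{equation}\label{6.2}
F_{k+1}(x_d-\beta)-R\le\bP(\kappa(D_N)\ge k)\le F_{k+1}(x_d+\beta)+R,
\end{equation}
where
$$ R=O\Bigl(\frac{(k+1)\log N}{\beta\sqrt N}\Bigr)+o(1).$$

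(a) This follows from (\ref{6.2}) with $\beta=N^{-1/4}$, since $F_{k+1}$ is continuous.

(b) Let $k=\lfloor zk_0\rfloor$ with a fixed $z>0$. Then $k\to\infty$ and $k=o(\sqrt{Nk})$. By Proposition \ref{P2}, $(N/2-T)/\sqrt{Nk_0}\to\sqrt z$ in probability. On the other hand, $N-d=N/2-\sqrt{Nk_0}$. So both bounds in (\ref{6.1}) tend to $1$ if $z<1$ and to $0$ if $z>1$.

(c) The event in question is $\{\kappa(D_N)\ge k\}$ with $k=\lceil k_0-yk_0^{1/3}\rceil$. Since $x_d=2\sqrt{k_0}$, we have
$$ (k+1)^{1/6}\bigl(x_d-2\sqrt{k+1}\bigr)\to y.$$
Take $\beta=\varepsilon(k+1)^{-1/6}$ with a fixed $\varepsilon>0$. We have $k=O(N^{2\alpha-1})$ and $\frac76(2\alpha-1)<\frac12$, so $R\to0$. The two bounds in (\ref{6.2}) thus converge to $F_{\rm TW}(y-\varepsilon)$ and $F_{\rm TW}(y+\varepsilon)$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

As an example, let $N=2d$. By \cite[Sect.~4]{HS21}, the expected proportion of generators of $C_N$ that span extreme rays tends to $1$. Since $F_2(0)=\frac14-\frac1{2\pi}$, the probability that all of them do so tends, for $\phi_d$, to $\frac12-\frac1\pi$.

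\section{All signs instead of random signs}\label{sec7}

The bound (\ref{5.2}) is small enough to treat all sign changes of one sample simultaneously.

\begin{theorem}\label{T3}
Let $k<d<N$ with $N=O(d)$, $2k<N$ and $k/\sqrt d\to\infty$. Suppose that, for a fixed $\varepsilon\in(0,1)$,
\begin{equation}\label{7.1}
2d-N\le2(1-\varepsilon)\sqrt{k(N-k)}.
\end{equation}
If $X_1,\dots,X_N$ is a sample from $\phi_d$, then with probability tending to $1$ none of the cones ${\rm pos}\{\pm X_1,\dots,\pm X_N\}$ given by the $2^N$ choices of signs is $k$-neighborly.
\end{theorem}

\begin{proof}
Let $n=N-k-1\ge k$. Passing to subsequences, we may assume that $k/n$ converges. Since $\sqrt{k(n+1)}\le\sqrt{nk}+1/2$, condition (\ref{7.1}) implies
$$ N-d\ge\frac{N-1}{2}-(1-\varepsilon)\sqrt{nk}=\mu(n,k)+\varepsilon\sqrt{nk}.$$
Hence (\ref{5.2}) gives
\begin{equation}\label{7.2}
\bP(T(n,k)\ge N-d)\le e^{-ck^2}.
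\end{equation}
A fixed choice of signs for the ordered sample multiplies the columns of $(a_{i,j})$ by these signs. This changes neither the distribution of the array nor the event $\Omega_d$. By (\ref{4.3}) and Proposition \ref{P1}, the probability that some choice yields a $k$-neighborly cone is at most $1-\bP(\Omega_d)+2^Ne^{-ck^2}$, which tends to $0$.
\end{proof}

\begin{theorem}\label{T4}
The inequalities $(\ref{1.4})$ hold for $1/2<\delta<1$, and $(\ref{1.5})$ holds as $\theta=2\delta-1\downarrow0$.
\end{theorem}

\begin{proof}
Theorem \ref{T1}(a) gives $\rho_-\le\rho_*$, and Theorem \ref{T1}(b) gives the lower bound in (\ref{1.5}).

To see that $\rho_S<\rho_-$, put $g(\rho)=\sH(\delta)+\sH(\delta\rho)-\log2$. The difference $G(\delta,\rho)-g(\rho)$ vanishes at $\rho=0$ and has the derivative
$$ \delta\log\frac{2\delta(1-\rho)}{1-\delta\rho},$$
which is positive for $\rho<\rho_W$. Since $G(\delta,0)<0$ and $G(\delta,\rho_W)=\sH(\theta)>0$, we have $\rho_S<\rho_W$. Thus $g<G\le0$ on $(0,\rho_S]$, and the first zero $\rho_-$ of $g$ is larger than $\rho_S$.

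The number $\tau_+=\delta\rho_+=\frac12(1-\sqrt{1-\theta^2})$ satisfies $2\sqrt{\tau_+(1-\tau_+)}=\theta$. If $\rho_+<\rho<1/(2\delta)$ and $d/N\to\delta$, then (\ref{7.1}) therefore holds for $k=\lfloor\rho d\rfloor$, some $\varepsilon>0$ and all large $d$. Theorem \ref{T3} gives $\rho_*\le\rho_+$. Finally, $\tau_+<\theta=\delta\rho_W$, and $\rho_+\sim\theta^2/2$ as $\theta\downarrow0$.
\end{proof}

We add two remarks. First, both $\rho_-$ and $\rho_+$ tend to $1/2$ as $\delta\uparrow1$. Hence $\rho_*(\delta)\to1/2$, whereas $\rho_S(\delta)\to0.227\ldots$.

Second, consider the ordinary symmetrized moment curve, where $a_1=\dots=a_d$ in (\ref{1.2}) is a single random sign. Here (\ref{4.2}) holds with all rows equal. The signs of the ordered sample change $\xi_{N-1}$ times, so $c_lc_{l+1}=-1$ for at least $d-\xi_{N-1}$ values of $l$. This gives $\kappa+1\ge(d-\xi_{N-1})/2$, a bound also found in \cite[Lemma 3.5]{HKM23}. Thus $\kappa/d\ge\rho_W/4-o(1)$ with high probability. Since $\rho_+<\rho_W/4$ for $1/2<\delta<9/10$, there is in this range no neighborliness threshold common to all admissible distributions.

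Now let $\nu(d,k)$ be the largest $N$ such that any $N$ vectors in general position in $\R^d$ span a $k$-neighborly cone after suitable sign changes. This is the homogeneous form of McMullen's problem, which asks for projective maps taking a point set in $\R^{d-1}$ onto the vertex set of a $k$-neighborly polytope. The bounds of Garc\'ia-Col\'in and Larman \cite{GL15}, as stated in \cite[Remark 1.6]{HKM23}, are
$$ d+\Bigl\lfloor\frac{d-1}{k}\Bigr\rfloor\le\nu(d,k)\le2d-k\qquad\mbox{for }2\le k\le\frac{d-1}{2}.$$
The main point of the next theorem is the upper bound for $\nu(d,k)$. The lower bound comes from random signs, as in Sober\'on's work \cite{Sob18} on the Gale dual problem of partitions with tolerance.

\begin{theorem}\label{T5}
{\rm (a)} If $k/\sqrt d\to\infty$ and $k/d\to0$, then
$$ (1-o(1))\sqrt{8kd}\le2d-\nu(d,k)\le(1+o(1))\sqrt{2kd\log(d/k)}.$$
{\rm (b)} If $k/d\to\rho\in(0,1/2)$, then
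$$ \limsup_{d\to\infty}\frac{\nu(d,k)}{d}\le1+\bigl(1-\sqrt{2\rho}\bigr)^2<2-\rho.$$
\end{theorem}

\begin{proof}
If $N$ vectors have no $k$-neighborly choice of signs, then by (\ref{2.1}) neither has any larger family containing them. So the assumptions of Theorem \ref{T3} imply $\nu(d,k)<N$ for large $d$.

(a) Let $\varepsilon>0$ be small. The number $N=2d-\lfloor(1-2\varepsilon)\sqrt{8kd}\rfloor$ satisfies (\ref{7.1}) for large $d$, which gives the first inequality. For the second, take
$$ N=2d-\bigl\lceil(1+\varepsilon)\sqrt{2kd\log(d/k)}\,\bigr\rceil,\qquad\theta=\frac{2d-N}{N}.$$
Then $\theta\to0$ and $\theta\sqrt N\to\infty$. For large $d$ we have $\log(1/\theta)\le\frac12\log(d/k)$, and hence
$$ \frac{(2d-N)^2}{2N\log(1/\theta)}\ge(1+\varepsilon)^2k.$$
Theorem \ref{T1}(b) applies to every sequence of configurations in general position with random signs. Therefore $\nu(d,k)\ge N$ for large $d$.

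(b) The number $z_0=1+(1-\sqrt{2\rho})^2$ solves $2-z=2\sqrt{\rho(z-\rho)}$. For $z>z_0$ the left side is smaller than the right side, so Theorem \ref{T3} applies with $N=\lfloor zd\rfloor$. The inequality $z_0<2-\rho$ is equivalent to $\rho<8/9$.
\end{proof}

\section{Polytopes instead of cones}\label{sec8}

Let $Q_N={\rm conv}\{X_1,\dots,X_N\}$, $N\ge d+2$, where the points are independent with a common distribution on $\R^d$ that vanishes on affine hyperplanes. No symmetry is assumed. The neighborliness $\kappa(Q_N)$ is the largest $k$ such that any $k$ of the points are the vertices of a face. It equals the neighborliness of the cone spanned by the vectors $(1,X_j)\in\R^{d+1}$. Leroux \cite{Ler23} proved that the guarantee given by $\rho_S$ remains valid in this generality. Our results carry over as well, with the order of the random matrix lowered by one.

\begin{theorem}\label{T6}
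{\rm (a)} For every sequence of distributions vanishing on affine hyperplanes, both assertions of Theorem $\ref{T1}$ hold for $\kappa=\kappa(Q_N)$.

\noindent{\rm (b)} Let the distribution be $\phi_d$. If $(2d-N)/\sqrt N\to x\in\R$ and $k\ge1$ is fixed, then
$$ \bP(Q_N\mbox{ is $k$-neighborly})\to F_k(x).$$
Assertions {\rm (b)} and {\rm (c)} of Theorem $\ref{T2}$ hold for $Q_N$ under the same assumptions on $N$. If $d/N\to\delta\in(1/2,1)$ and $\rho>\rho_+(\delta)$, then $\bP(\kappa(Q_N)\ge\rho d)\to0$.
\end{theorem}

\begin{proof}
(a) By \cite[Thm.~9]{Ler23}, which builds on an inequality of Wagner and Welzl \cite{WW01}, a given set of $s$ of the points fails to span a face with probability at most
$$ 2^{s+1-N}\sum_{i=0}^{N-d-2}\binom{N-s-1}{i}.$$
This is less than the right side of (\ref{2.2}). Hence (\ref{3.1}) holds for $Q_N$, and the proof of Theorem \ref{T1} uses nothing else about the distribution.

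(b) The vectors $(1,X_j)$ have the form considered in Section \ref{sec4}, with an additional row of signs $a_{0,j}=1$. On $\Omega_d$, the diagonal term also dominates their determinants of order $d+1$. So the signs of a dependence with support $j_0<\dots<j_{d+1}$ satisfy $c_0=-c_1$ and (\ref{4.2}) for $l=1,\dots,d$. Exactly one of $c_0,c_1$ is negative, and $j_0$ can be replaced by $1$ without changing any sign.

Delete the first column of $(a_{i,j})$ and renumber the others. Define $L_k^*(n)$ like $L_k(n)$, but without counting $c_1$ in the cost. Then, on $\Omega_d$,
$$ \kappa(Q_N)\ge k+1\quad\Longleftrightarrow\quad L_k^*(N-1)\le d.$$
We have $L_k^*(k+2)=k+2$, because $c_1$ can be chosen so that $c_2=1$. For $n\ge2$, the proof of (\ref{4.4}) applies to $L_k^*$ without change, since the longest chains then have length at least $2$ and their last sign is counted. Hence
$$ Z(j,k)=j+k+2-L_k^*(j+k+2)$$
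satisfies the same recursive inequalities as before, with $\omega_{k,j}=w_k(j+k+1)$. It follows that $\bP(\kappa(Q_N)-1\ge k)$ obeys the bounds of Proposition \ref{P1} with $(N,d)$ replaced by $(N-2,d-1)$, up to the error (\ref{4.1}). This replacement leaves $2d-N$ unchanged and alters $k_0$ by $O(1)$. The proof of Theorem \ref{T2} now gives the limit theorems, and (\ref{7.2}) gives the last assertion.
\end{proof}

\end{document}
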